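# Implicit noise is local: the exact optimal risk of linear regression under bounded kurtosis

Claude

*Autonomous unpublished manuscript*

## Abstract

*Can the optimal risk of high-dimensional regression be computed exactly when the covariates are only assumed to have bounded kurtosis?* Ayme and Loureiro (2025) bounded the averaged risk of the best linear prediction rule under this assumption, and attributed its noiseless part to an implicit noise. We determine this risk up to a factor $1+o(1)$. We do the same for the best of all prediction rules under any log-concave prior, such as the uniform distribution on an arbitrary convex body.

The $n$ samples are worth one Gaussian observation of the target with precision $n\,\mathbb E[XX^\top/(\sigma^2+X^\top QX)]$, where $Q$ is the error covariance that this observation leaves. The implicit noise is therefore a function of the input, and Gaussian universality fails in general. We assume no independence between coordinates, no rotational invariance and no concentration of quadratic forms. The dimension is arbitrary for linear rules, and may be as large as $\exp(n^c)$ for general priors. Under a small-ball condition, a version of the result holds uniformly down to zero noise.

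## 1 Introduction

Theories of high-dimensional regression come in two kinds. Exact theories compute the risk, but need covariates that are Gaussian or have a comparably rigid structure. Moment-based theories apply to far more data, but only bound the risk.

Ayme and Loureiro (2025) developed a theory of the second kind for the optimal averaged risk $\bar{\mathcal E}$ of linear prediction rules. For covariates with kurtosis $\kappa$ and a target with explained variance $\rho^2$, they proved
$$\lambda\,\mathrm{df}_1(\Sigma_H;\lambda)\le\bar{\mathcal E}\le(\lambda+\lambda_0)\,\mathrm{df}_1(\Sigma_H;\lambda+\lambda_0),\qquad \lambda=\frac{\sigma^2}n,\quad\lambda_0=\frac{\kappa\rho^2}n .$$
Here $\Sigma_H$ is the covariance of the covariates weighted by the prior, and $\mathrm{df}_1(A;\lambda)=\operatorname{Tr}A(A+\lambda I)^{-1}$. For elliptical covariates, they also bounded the noiseless error from below as if the labels carried an *implicit noise*.

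This leaves three questions. What exactly is the implicit noise? Does it describe covariates that are not elliptical? Is it particular to linear rules and ellipsoids? We answer all three: the implicit noise variance of a sample is the optimal prediction error at that sample's own input, and this principle determines the risk. Our **main contributions** are:

- Proposition 3.1 turns the principle into a matrix equation with a unique solution.
- Theorem 4.1 shows that this solution gives the optimal averaged risk, for log-concave priors and covariates of bounded kurtosis.
- Theorem 4.2 treats the noisy case, with relative error $n^{-c}$ and no further assumption on the covariates. Theorem 4.5 covers all noise levels, including zero.
- Proposition 5.1 is a central limit theorem for log-concave posteriors, along directions drawn from any distribution of bounded kurtosis.

**Related work —** For Gaussian process priors, Malzahn and Opper (2005) obtained an input-dependent equation of the form (4) by a non-rigorous replica computation. The Gaussian case of our formula should be credited to them. Rigorous dimension-free equivalents for ridge regression (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024) rely on concentration of quadratic forms, which makes the equation scalar. That property is essentially necessary for the Marchenko–Pastur law (Yaskov, 2016). Other limits are known for specific families, such as elliptical distributions (El Karoui, 2009) and Gaussian mixtures (Benaych-Georges and Couillet, 2016).

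For non-Gaussian priors there is no resolvent to analyze. The scalar replica formula was proved for i.i.d. priors and designs with independent entries (Reeves and Pfister, 2019; Barbier et al., 2019). Han (2023) proved a scalar fixed-point formula for least squares over a general convex set, with Gaussian design. To our knowledge, no exact formula was known under a kurtosis assumption alone.

Our proof borrows two ideas from this literature. One is the use of a conditional central limit theorem to evaluate the information in one sample (Reeves and Pfister, 2019). The other is interpolation towards a Gaussian channel (Barbier et al., 2019). From convex geometry we borrow stochastic localization (Eldan, 2013) and its use for Gaussian approximation (Eldan, Mikulincer and Zhai, 2020; Jiang, Lee and Vempala, 2020).

**Notations.** We write $\preceq$ for the Loewner order, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The Euclidean norm is $|\cdot|$, and $h$ is differential entropy. The notation $a\lesssim b$ hides a universal constant, and $c>0$ is a small universal constant that may change between statements.

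## 2 Setting

We observe $n$ samples from the model
$$Y_i=X_i^\top\theta+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),\qquad\theta\sim\nu .$$
The $X_i\in\mathbb R^d$ are copies of a vector $X$, and all covariates, noises and $\theta$ are independent. The *optimal averaged excess risk* is
$$\mathcal E_n=\inf_{\hat f}\ \mathbb E\big[(\hat f(X)-X^\top\theta)^2\big],$$
where the infimum is over all measurable prediction rules.

**Assumption 1 (Log-concave prior).** The distribution $\nu$ is centered and has a log-concave density. Its covariance is $H$.

**Assumption 2 (Bounded kurtosis).** The matrix $\Sigma=\mathbb E[XX^\top]$ is invertible, and $\mathbb E(u^\top X)^4\le\kappa\,(u^\top\Sigma u)^2$ for all $u$.

Degenerate $H$ or $\Sigma$ reduce to this setting by projection. We write $\rho^2=\operatorname{Tr}\Sigma H$. The dimension enters our error bounds only through
$$L=1\ \text{ if $\nu$ is Gaussian},\qquad L=\log^2(3d)\ \text{ otherwise}.$$

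**Example 2.1 (Linear rules).** The averaged risk of a rule $\sum_i l_i(X)Y_i$ depends on the prior and the noise only through their second moments. When both are Gaussian, the posterior mean is such a rule. Hence the quantity $\bar{\mathcal E}$ of Ayme and Loureiro, for any prior with second moment $H$, equals $\mathcal E_n$ for $\nu=\mathcal N(0,H)$.

**Example 2.2 (Covariates).** A mixture of distributions of kurtosis $\kappa_0$, with arbitrary second moments and weights at least $q$, has $\kappa\le\kappa_0/q$. If the coordinates of $X$ are arbitrary polynomials of degree at most $k$ in a Gaussian input, then $\kappa\le 9^k$ by hypercontractivity. In both cases, quadratic forms in $X$ need not concentrate.

## 3 Optimal averaged risk and implicit noise

For $B\succeq0$, an *observation of precision $B$* is $W_B=B\theta+B^{1/2}\xi$, with $\xi$ standard Gaussian. Define
$$C_B=\operatorname{Cov}(\theta\mid W_B),\qquad \mathsf M(B)=\mathbb E\,C_B,\qquad \mathrm{df}(B)=\operatorname{Tr}B\,\mathsf M(B).$$
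For a Gaussian prior, $\mathsf M(B)=(H^{-1}+B)^{-1}$ and $\mathrm{df}(\Sigma/\lambda)=\mathrm{df}_1(\Sigma_H;\lambda)$. Precisions of independent observations add. For $\sigma>0$ we therefore have
$$\mathcal E_n=\mathbb E\operatorname{Tr}\Sigma\,\mathsf M(S_n),\qquad S_n=\sigma^{-2}\sum_{i\le n}X_iX_i^\top. \tag{1}$$
We will replace $S_n$ by a deterministic precision. For real $N>0$, consider the equation
$$\boxed{\,Q=\mathsf M\Big(N\,\mathbb E\Big[\frac{XX^\top}{\sigma^2+X^\top QX}\Big]\Big).} \tag{2}$$

**Proposition 3.1.** *Under Assumptions 1 and 2, and for $\sigma>0$, equation (2) has a unique solution $Q_N\succeq0$. It is the limit of the iteration started at $H$. It decreases with $N$ and increases with $\sigma$. With $\mathcal E_N^\star=\operatorname{Tr}\Sigma Q_N$, for every $\varepsilon>0$,*
$$Q_{(1+\varepsilon)N}\succeq\frac{Q_N}{1+\varepsilon\kappa(1+\mathcal E^\star_N/\sigma^2)}. \tag{3}$$

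For $\sigma=0$, we define $Q_N$ and $\mathcal E^\star_N$ as the limits when $\sigma\downarrow0$. We also set $v_N(x)=\sigma^2+x^\top Q_Nx$.

**Remark 3.2.**

(a) The naive approximation of $S_n$ is $n\,\mathbb E[XX^\top/\sigma^2]$. Equation (2) corrects it by adding the implicit noise $x^\top Q_Nx$ to a sample located at $x$.

(b) For linear rules, the equation reads
$$Q^{-1}=H^{-1}+N\,\mathbb E\Big[\frac{XX^\top}{\sigma^2+X^\top QX}\Big]. \tag{4}$$

(c) Replacing $X^\top QX$ by its mean gives the familiar scalar equation $\mathcal E=\operatorname{Tr}\Sigma\,\mathsf M(N\Sigma/(\sigma^2+\mathcal E))$. Example 4.3 shows that this replacement is not valid in general.

## 4 Matching upper and lower bounds

**Theorem 4.1.** *There is a universal constant $c_0$ with the following property. Under Assumptions 1 and 2, let $\sigma>0$ and $\eta,\delta\in(0,1/2]$, and suppose that*
$$N\ge\Big(\frac{\kappa L}{\eta\delta}\Big)^{c_0},\qquad \mathbb P\big(v_N(X)<\delta\,\mathbb E v_N(X)\big)\le\Big(\frac\eta\kappa\Big)^{c_0}. \tag{5}$$
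*Then*
$$\mathcal E_n\le(1+\eta)\,\mathcal E_N^\star+\rho^2e^{-1/\eta}\quad\text{for all } n\ge(1+\eta)N,$$
$$\mathcal E_n\ge(1-\eta)\,\mathcal E_N^\star-\rho^2e^{-1/\eta}\quad\text{for all } n\le(1-\eta)N.$$

The second condition in (5) says that few inputs have a total noise far below the average. It can be ensured by label noise or by anti-concentration of the covariates.

### 4.1 Noisy case

**Theorem 4.2.** *Under Assumptions 1 and 2, suppose that $n$ exceeds a universal constant and that $\kappa L(1+\rho^2/\sigma^2)\le n^{c}$. Then*
$$\big\|\Sigma^{1/2}\big(\mathbb E\,\mathsf M(S_n)-Q_n\big)\Sigma^{1/2}\big\|_1\lesssim n^{-c}\,\mathcal E_n^\star .$$
*In particular, $\mathcal E_n=(1+O(n^{-c}))\,\mathcal E_n^\star$.*

The error is relative, so the theorem identifies the leading constant of a vanishing risk. It also identifies where the errors occur. Let $\mathcal E_n(x)=x^\top\mathbb E\mathsf M(S_n)x$ be the optimal error at the test point $x$. Then
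$$\mathbb E\,|\mathcal E_n(X)-X^\top Q_nX|\lesssim n^{-c}\mathcal E_n^\star .$$
In this sense, the implicit noise at $x$ is the prediction error at $x$.

**Example 4.3 (No formula in terms of $\Sigma_H$ alone).** Let $\nu=\mathcal N(0,I/d)$ and $n=d$. Let $P_1,P_2$ be complementary orthogonal projections of rank $d/2$. Draw $X$ from $\mathcal N(0,P_j/q_j)$ with probability $q_j$, where $(q_1,q_2)=(3/4,1/4)$. Then $\Sigma=I$ and $\kappa\le12$. About $d/4$ directions are never observed, so the risk is at least $1/4-o(1)$ for every $\sigma$. For Gaussian covariates with the same $\Sigma$, the limiting risk tends to zero with $\sigma$. Theorem 4.2 applies to both designs.

**Example 4.4 (The kurtosis must be controlled).** Let $X$ be a uniformly chosen basis vector, with $n=d$, $\nu=\mathcal N(0,I)$ and $\sigma=1$. Here $\kappa=n$. The number of samples on each axis is asymptotically Poisson, so $\mathcal E_n\to1-1/e$. In contrast, (4) gives $(\sqrt5-1)/2$.

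### 4.2 Noiseless case

**Assumption 3 (Small ball).** There are $b\ge1$ and $\omega\in(0,1]$ such that $\mathbb P\big((u^\top X)^2\le\delta\,u^\top\Sigma u\big)\le b\,\delta^\omega$ for all $u\neq0$ and $\delta>0$.

Polynomial features of degree $k$ in a Gaussian input satisfy this with $b\lesssim k$ and $\omega=1/(2k)$ (Carbery and Wright, 2001).

**Theorem 4.5.** *Under Assumptions 1–3, suppose that $2\kappa bL\le n^{c\omega}$, and set $\eta=n^{-c\omega}$. Then, for every $\sigma\ge0$,*
$$(1-\eta)\,\mathcal E^\star_{n/(1-\eta)}-\rho^2e^{-1/\eta}\ \le\ \mathcal E_n\ \le\ (1+\eta)\,\mathcal E^\star_{n/(1+\eta)}+\rho^2e^{-1/\eta}.$$

**Remark 4.6.**

(a) No decay or regularity of the spectrum is required. The two sides differ in sample size by a factor $1+o(1)$, which accommodates abrupt drops of the noiseless risk.

(b) Ayme and Loureiro observed that noiseless samples can be rescaled without changing the information they carry. Equation (2) has the same invariance at $\sigma=0$. If $Q=Q_N$ is invertible and $U=Q^{1/2}X/|Q^{1/2}X|$, then (4) becomes
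$$Q^{1/2}H^{-1}Q^{1/2}+N\,\mathbb E[UU^\top]=I .$$
This is a regularized form of the equation defining Tyler's (1987) shape matrix.

(c) Log-concavity cannot be dropped. Let $\theta$ be uniform on $\{\pm1\}^d$, with $X$ standard Gaussian and $\sigma=0$. One sample identifies $\theta$. Yet for $N\le d/10$, the map in (2) sends $I/2$ above $I/2$, so the iteration started at $H=I$ stays above $I/2$.

## 5 Exchanging samples for Gaussian observations

Two results drive the proof of Theorem 4.1. Both use Assumption 1 and an independent random vector $z$ with
$$\mathbb E[zz^\top]=I,\qquad\mathbb E(u^\top z)^4\le K|u|^4\quad\text{for all }u. \tag{6}$$
Let $m_B=\mathbb E[\theta\mid W_B]$, and let $\mathcal W_2$ be the quadratic Wasserstein distance. For fixed $z$, set
$$w_B(z)=\mathbb E\,\mathcal W_2^2\Big(\operatorname{Law}\big(z^\top(\theta-m_B)\mid W_B\big),\ \mathcal N\big(0,z^\top\mathsf M(B)z\big)\Big).$$

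**Proposition 5.1 (Posterior central limit theorem).** *If $B\succeq rI$ with $r\ge1$, then*
$$\mathbb E_z\,w_B(z)\lesssim KL^2\big(1+\mathrm{df}(B)/r\big)\,r^{-1/7}.$$

The approximating variance depends on $z$ but not on the observation. We use this to derive an approximate Sherman–Morrison formula for $\mathsf M$, and then to trade deterministic precision for samples.

**Proposition 5.2 (Exchange).** *Let $B_\star\succeq NI$ satisfy $\mathrm{df}(B_\star)\le N$, and let $Q=\mathsf M(B_\star)$. Suppose that $s:=1-z^\top Qz>0$ almost surely. Let $(z_i,s_i)$ be i.i.d. copies of $(z,s)$, let $\pi$ be an independent Poisson process of rate one, and set*
$$B_\tau=B_\star-\tau I+\sum_{i\le\pi(\tau)}z_iz_i^\top/s_i .$$
*Then, for $\zeta\in[2/N,1/2]$ and $0\le\tau\le(1-\zeta)N$,*
$$\|\mathbb E\,\mathsf M(B_\tau)-Q\|_1\lesssim KL\,\zeta^{-8}N^{-1/140}\operatorname{Tr}Q .$$

The deterministic precision left at the end has few degrees of freedom. Lemma B.1 allows us to replace it by a few more samples.

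## 6 Conclusion

Bounded kurtosis is enough for an exact theory of the optimal averaged risk, provided the implicit noise is allowed to depend on the input. The same equation governs linear rules over ellipsoids and unrestricted rules under log-concave priors. Our exponents are small and have not been optimized. Two questions remain open: whether the factor $L$ can be removed for all log-concave priors, and whether Theorem 4.2 extends to $\kappa=o(n)$.

## References

- Ayme, A. and Loureiro, B. (2025). Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid. arXiv preprint.
- Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*.
- Benaych-Georges, F. and Couillet, R. (2016). Spectral analysis of the Gram matrix of mixture models. *ESAIM Probab. Stat.*
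- Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*
- Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.*
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*
- El Karoui, N. (2009). Concentration of measure and spectra of random matrices. *Ann. Appl. Probab.*
- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Han, Q. (2023). Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions. *Ann. Statist.*
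- Jiang, H., Lee, Y. T. and Vempala, S. (2020). A generalized central limit conjecture for convex bodies. *GAFA Seminar Notes*.
- Klartag, B. and Lehec, J. (2025). Isoperimetric inequalities in high-dimensional convex sets. *Bull. Amer. Math. Soc.*
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Malzahn, D. and Opper, M. (2005). A statistical physics approach for the analysis of machine learning algorithms on real data. *J. Stat. Mech.*
- Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression. arXiv preprint.
- Reeves, G. and Pfister, H. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*.
- Tyler, D. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*
- Yaskov, P. (2016). Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electron. Commun. Probab.*

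# Appendix

Appendices A–C rely on the prior results (P1)–(P5) of Appendix D and the lemmas of Appendix E. The problem is invariant under $(X,\theta)\mapsto(A^{-\top}X,A\theta)$, so in Appendices A and B we take $\Sigma=I$. Minkowski's inequality then gives
$$\mathbb E(X^\top AX)^2\le\kappa(\operatorname{Tr}A)^2\quad\text{for }A\succeq0 . \tag{7}$$
The same holds for $z$, with $K$ in place of $\kappa$.

## A Proof of Section 3

Let $\mathcal B(Q)=\mathbb E[XX^\top/(\sigma^2+X^\top QX)]$ and $\mathcal F_N(Q)=\mathsf M(N\mathcal B(Q))$. The map $\mathcal F_N$ is continuous and increasing, and $0\prec\mathcal F_N\preceq H$. Its iterates from $H$ therefore decrease to a fixed point $Q=Q_N$. This point dominates every $Q'\succeq0$ with $Q'\preceq\mathcal F_N(Q')$, which gives the monotonicity in $N$ and $\sigma$.

Write $v=v_N(X)$ and $V=\mathbb Ev$. For a unit vector $u$, let $\mathbb E'$ be the expectation under the law reweighted by $(u^\top X)^2/v$. By Cauchy–Schwarz and (7),
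$$\mathbb E'v=\frac1{\mathbb E[(u^\top X)^2/v]}\le\mathbb E[(u^\top X)^2v]\le\kappa V .$$
Let $\beta>1$ and $\varepsilon=(\beta-1)\sigma^2/(\kappa V)\le\beta-1$. Jensen's inequality gives $\mathbb E'[v/(v+(\beta-1)\sigma^2)]\le1/(1+\varepsilon)$. Since $u$ is arbitrary,
$$\mathcal B(Q/\beta)\preceq\frac{\beta}{1+\varepsilon}\,\mathcal B(Q).$$
Lemma E.1(a) now yields
$$\mathcal F_{(1+\varepsilon)N}(Q/\beta)\succeq Q/\beta,\qquad\mathcal F_N(Q/\beta)\succeq(1+\varepsilon)Q/\beta .$$
The first inequality proves (3). If $Q'\ne Q$ were another fixed point, take the smallest $\beta>1$ with $Q/\beta\preceq Q'$. The second inequality would give $Q'\succeq(1+\varepsilon)Q/\beta$, a contradiction. ∎

## B Proofs of Section 4

Write $f(B)=\operatorname{Tr}\mathsf M(B)$. This function is decreasing, and $f\le\rho^2$.

### B.1 Replacing an isotropic observation by samples

**Lemma B.1.** *Let $x_i$ be i.i.d. with $\mathbb E[xx^\top]\succeq I/2$ and $\mathbb E(u^\top x)^4\le\kappa|u|^4$, and let $S'_m=\sigma^{-2}\sum_{i\le m}x_ix_i^\top$. Let $B_0\succeq0$, $t>0$, $\eta\in(0,1)$ and $F_0=f(B_0+tI)$. There is a universal $c_1$ such that $m\ge c_1\kappa\eta^{-5}(1+t(\sigma^2+F_0))$ implies*
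$$\mathbb Ef(B_0+S'_m)\le(1+\eta)F_0+\rho^2e^{-1/\eta}.$$

*Proof.* **Step 1: One sample.** Fix $B\succeq uI$ with $u>0$. Write $C=C_B$, $F=f(B)$ and $D=F-\mathbb E_xf(B+xx^\top/\sigma^2)$. The best linear update of the posterior mean, followed by Cauchy–Schwarz in $x$, gives
$$D\ge\mathbb E\frac{|Cx|^2}{\sigma^2+x^\top Cx}\ge\frac1{4\kappa}\,\mathbb E\frac{\operatorname{Tr}C^2}{\sigma^2+\operatorname{Tr}C}.$$
For $\alpha\ge2$, we bound $\mathbb E[\operatorname{Tr}C^2;\ \operatorname{Tr}C>\alpha F]$ in two ways.

- By (14), it is at most $\mathbb E(\operatorname{Tr}C)^3/(\alpha F)\lesssim F^2/\alpha$.
- On this event, $\operatorname{Tr}C^2\le u^{-1}\operatorname{Tr}C\le4(\operatorname{Tr}C-F)^2/(u\alpha F)$. Lemma E.3 gives $\operatorname{Var}\operatorname{Tr}C\le4F/u$, so the expectation is at most $16/(\alpha u^2)$.

Hence, for a universal $c_2\ge1$,
$$\mathbb E\operatorname{Tr}C^2\le4\kappa(\sigma^2+\alpha F)D+\frac{c_2}\alpha\min(F^2,u^{-2}). \tag{8}$$

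**Step 2: Removing the observation gradually.** Assume $\eta\le1/30$. Take $\alpha=2c_2/\eta^2$ and $\lambda=4\kappa(\sigma^2+\alpha F_0/\eta)$. With $\pi$ a Poisson process of rate one, consider
$$F_y=f\big(B_0+S'_{\pi(\lambda y)}+(t-y)I\big),\qquad0\le y\le t .$$
Let $y_*$ be the first time it reaches $F_0/\eta$, or $t$ if it never does. By (P2), its drift is $\mathbb E\operatorname{Tr}C^2-\lambda D$. Dynkin's formula and (8) give
$$\mathbb EF_{y_*}\le F_0+\frac{c_2}\alpha\int_0^\infty\min(F_0^2/\eta^2,u^{-2})\,du=(1+\eta)F_0 .$$
In particular, the level $F_0/\eta$ is reached with probability at most $2\eta$. With $m_1=\lceil\lambda t/\eta\rceil$, we also have $\mathbb P(\pi(\lambda t)>m_1)\le\eta$. Outside these two events, $f(B_0+S'_{m_1})\le F_{y_*}$. Therefore
$$\mathbb E\min\big(f(B_0+S'_{m_1}),4F_0\big)\le(1+13\eta)F_0 .$$

**Step 3: Boosting.** By Markov's inequality, $\mathbb P(f(B_0+S'_{m_1})>4F_0)\le1/e$. Take $\lceil1/\eta\rceil$ independent blocks of $m_1$ samples. With probability at least $1-e^{-1/\eta}$, some block brings $f$ to at most $4F_0$. On that event, $f$ evaluated on all blocks together is at most $\min(f(B_0+S'_{m_1}),4F_0)$. Its expectation is thus at most $(1+13\eta)F_0+\rho^2e^{-1/\eta}$. Replacing $\eta$ by $\eta/30$ proves the lemma. ∎

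### B.2 Proof of Theorem 4.1

We may assume that $\eta$ is small, and prove the bounds with universal multiples of $\eta$ and of $\rho^2e^{-1/\eta}$. Dividing $\eta$ by a constant and enlarging $c_0$ then gives the statement. Write
$$Q=Q_N,\quad\mathcal E^\star=\operatorname{Tr}Q,\quad v=v_N(X),\quad V=\sigma^2+\mathcal E^\star,\quad B_\star=N\,\mathbb E[XX^\top/v].$$
Let $G=\{v\ge\delta V\}$ and $p=\mathbb P(G^c)$. Let $S^G_k$ be the sum $S_k$ restricted to the samples in $G$. Set
$$\zeta=c\eta^7/\kappa,\qquad\tau=(1-\zeta)N,\qquad t=\frac{\zeta N}{\eta V},\qquad m=\lfloor\eta N\rfloor .$$
By (5), we have $p\le\zeta^2$, and $N$ exceeds any fixed power of $\kappa L/(\zeta\delta)$ that we need. If $p>0$, then $\sigma^2<V/2$. In all cases, therefore,
$$pV\le2\zeta^2\mathcal E^\star . \tag{9}$$

**Step 1: Exchange.** Let $\Lambda=\mathbb E[XX^\top\mathbf 1_G/v]$. For a unit vector $u$,
$$\mathbb E[(u^\top X)^2\mathbf 1_G]\ge1-\sqrt{\kappa p}\ge1/2,\qquad\mathbb E[(u^\top X)^2v]\le\kappa V .$$
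Cauchy–Schwarz and the definition of $G$ give $I/(4\kappa V)\preceq\Lambda\preceq I/(\delta V)$. Thus $z=\Lambda^{-1/2}X\mathbf 1_G/\sqrt v$ satisfies (6) with $K=16\kappa^3/\delta^2$.

We have $B_\star\succeq N\Lambda$ and $\mathrm{df}(B_\star)=N\,\mathbb E[X^\top QX/v]\le N$. Proposition 5.2 therefore applies to the parameter $\Lambda^{1/2}\theta$, with $s=\sigma^2/v$ on $G$ and $s=1$ elsewhere. Set
$$\bar B=B_\star-\tau\Lambda=\zeta N\Lambda+N\,\mathbb E[XX^\top\mathbf 1_{G^c}/v],\qquad\bar M=\mathbb E\,\mathsf M(S^G_{\pi(\tau)}+\bar B).$$
The proposition gives $\|\Lambda^{1/2}(\bar M-Q)\Lambda^{1/2}\|_1\le\frac{\eta\delta}{4\kappa}\operatorname{Tr}\Lambda Q$. Since $\operatorname{Tr}\Lambda Q\le\mathcal E^\star/V$ by Jensen's inequality, it follows that
$$\|\bar M-Q\|_1\le\eta\,\mathcal E^\star,\qquad\operatorname{Tr}\Lambda\bar M\le2\mathcal E^\star/V. \tag{10}$$
Moreover $\bar B\succeq\zeta B_\star$, so $\mathsf M(S+\bar B)\preceq Q/\zeta$ for every $S\succeq0$. Together with (9) and (10), this gives
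$$\operatorname{Tr}\bar B\bar M\le2\zeta N\mathcal E^\star/V+pN/\zeta\le4\eta t\,\mathcal E^\star . \tag{11}$$

**Step 2: Two comparison inequalities.** Lemma E.1(b) and monotonicity show that, for all $S,B'\succeq0$,
$$f(S+tI)\le f(S+B')+t^{-1}\operatorname{Tr}B'\,\mathsf M(S+B'). \tag{12}$$
Next, we claim that if $k\le2N$ and $\mathbb Ef(S^G_k+tI)\le2V$, then
$$\mathbb Ef(S^G_{k+m})\le(1+\eta)\,\mathbb Ef(S^G_k+tI)+2\rho^2e^{-1/\eta}. \tag{13}$$
By Lemma E.1(b), changing one sample changes $f(S_k^G+tI)$ by at most $1/t$. McDiarmid's inequality shows that it exceeds $3V$ with probability at most $\exp(-t^2V^2/N)\le e^{-1/\eta}$. On the complementary event, apply Lemma B.1 with $B_0=S^G_k$ and $x=X\mathbf 1_G$. This requires $m\ge c_1\kappa\eta^{-5}(1+4tV)$, which holds by the choice of $\zeta$. The claim follows.

**Step 3: Upper bound.** Apply (12) with $B'=\bar B$. By (10) and (11),
$$\mathbb Ef(S^G_{\pi(\tau)}+tI)\le(1+5\eta)\,\mathcal E^\star .$$
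Chebyshev's inequality gives $\mathbb P(|\pi(\tau)-\tau|>\zeta N)\le1/(\zeta^2N)\le\eta\zeta$. Hence $\mathbb Ef(S^G_{\lceil N\rceil}+tI)\le(1+7\eta)\mathcal E^\star$. For $n\ge(1+2\eta)N$, (13) now gives
$$\mathcal E_n\le\mathbb Ef(S^G_{\lceil N\rceil+m})\le(1+9\eta)\,\mathcal E^\star+2\rho^2e^{-1/\eta}.$$

**Step 4: Lower bound.** Let $n\le(1-2\eta)N$, so that $n+m\le\tau-\zeta N$. Splitting according to whether $\pi(\tau)\ge n+m$ gives
$$\mathbb E\,\mathsf M(S^G_{n+m})\succeq\bar M-\eta Q. \tag{$*$}$$
By (10), $\mathbb Ef(S^G_{n+m})\ge(1-2\eta)\mathcal E^\star$.

We may assume $\mathcal E_n\le\mathcal E^\star$. Apply (12) with $S=S_n^G$ and $B'=S_n-S_n^G$, whose expected rank is at most $pN$. Lemma E.1(b) and (9) give
$$\mathbb Ef(S_n^G+tI)\le\mathcal E_n+pN/t\le\mathcal E_n+\eta\,\mathcal E^\star .$$
Then (13) yields $(1-2\eta)\mathcal E^\star\le(1+\eta)(\mathcal E_n+\eta\mathcal E^\star)+2\rho^2e^{-1/\eta}$, as required. ∎

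### B.3 Proof of Theorem 4.2

Take $\delta=\sigma^2/(2\sigma^2+2\rho^2)$, so that $p=0$. Let $\eta=n^{-2c}$ and $N_\pm=n/(1\mp\eta)$. For small $c$, condition (5) holds at both $N_+$ and $N_-$. By (3) and monotonicity, $\|Q_{N_\pm}-Q_n\|_1\lesssim n^{-c}\mathcal E^\star_n$.

To remove the additive term, note that (P2) and (14) give $\frac d{dt}\,f(tI)^{-1}\lesssim1$. Hence
$$\rho^2/\mathcal E_n^\star\le\rho^2/f(nI/\sigma^2)\lesssim1+n\rho^2/\sigma^2,$$
and so $\rho^2e^{-1/\eta}\lesssim n^{-c}\mathcal E^\star_n$.

Let $A=\mathbb E\mathsf M(S_n)-Q_n$. Theorem 4.1 at $N_-$ gives $\operatorname{Tr}A\lesssim n^{-c}\mathcal E_n^\star$. Since $p=0$, ($*$) and (10) at $N_+$ give a symmetric matrix $R$ with $A+R\succeq0$ and $\|R\|_1\lesssim n^{-c}\mathcal E_n^\star$. We conclude using $\|A\|_1\le\operatorname{Tr}A+2\|R\|_1$. ∎

### B.4 Proof of Theorem 4.5

Let $\sigma>0$ and diagonalize $Q_N=\sum_jq_ju_ju_j^\top$. If $v_N(X)<\delta\,\mathbb Ev_N(X)$, then $X^\top Q_NX<\delta\sum_jq_j$. In that case, the indices with $(u_j^\top X)^2\le2\delta$ carry at least half of the weight $\sum_jq_j$. By Markov's inequality, this event has probability at most $2b(2\delta)^\omega$.

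Choose $\delta$ so that this bound equals $(\eta/\kappa)^{c_0}$. Then $2\delta\ge n^{-c(2c_0+1)}$, so (5) holds at $N=n/(1\pm\eta)$ when $c$ is small. Theorem 4.1 gives the claim for all $\sigma>0$.

Finally, couple the noise levels through Brownian motions, so that the observations become more informative as $\sigma\downarrow0$. Martingale convergence shows that $\mathcal E_n$ tends to its noiseless value. The bounds pass to the limit. ∎

## C Proofs of Section 5

### C.1 Proof of Proposition 5.1

**Step 1: A martingale embedding.** Fix any precision $B^+\succ0$ and let $P=(B^+)^{-1}$. In Steps 1 and 2, replace $\theta$ by $P^{-1/2}\theta$ and $z$ by $y=P^{1/2}z$, so that the precision becomes $I$. Continue the observation along $tI$ for $t\ge1$. By (P2) and (P3),
$$\theta-m_1=\int_1^\infty C_t\,d\beta_t,\qquad\Gamma:=\int_1^\infty C_t^2\,dt=C_1+\int_1^\infty T_t(d\beta_t),\qquad0\preceq\Gamma\preceq I .$$
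By the Dambis–Dubins–Schwarz theorem, $y^\top(\theta-m_1)$ is a Brownian motion evaluated at the stopping time $y^\top\Gamma y$. This Brownian motion is independent of the observations made up to time $1$. Let $g$ be its value at the deterministic time $\mathbb E\,y^\top\Gamma y=\mathbb E\,y^\top C_1y$. Then
$$\mathbb E\big(y^\top(\theta-m_1)-g\big)^2=\mathbb E\,|y^\top\Gamma y-\mathbb Ey^\top\Gamma y|\le\operatorname{Var}(y^\top\Gamma y)^{1/2}.$$

**Step 2: Averaging over the direction.** For symmetric $A$, Lemma E.3 and Itô's isometry give
$$\operatorname{Var}\operatorname{Tr}A\Gamma\le4\|A\|_2^2+\int_1^\infty4t^{-3}\|A\|_2^2\,dt=6\|A\|_2^2 .$$
So the covariance operator $\mathcal K$ of $\Gamma$, acting on $\mathbb R^d\otimes\mathbb R^d$, satisfies $\|\mathcal K\|\le6$. Let $\mathcal P=P^{1/4}\otimes P^{1/4}$, and let $\mathcal G$ be the second moment operator of $(P^{1/4}z)^{\otimes2}$. Then
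$$\mathbb E_z\operatorname{Var}(y^\top\Gamma y)=\operatorname{Tr}(\mathcal{PKP}\,\mathcal G).$$
With $z'$ an independent copy of $z$, the two factors satisfy
$$\|\mathcal G\|_2^2=\mathbb E(z^\top P^{1/2}z')^4\le K^2(\operatorname{Tr}P)^2,$$
$$\|\mathcal{PKP}\|_2^2\le\operatorname{Tr}\mathcal P^4\mathcal K^2\le6\operatorname{Tr}\mathcal P^4\mathcal K\le6\,\mathbb E\operatorname{Tr}P\Gamma P\Gamma\le6\operatorname{Tr}P^2 .$$
By Cauchy–Schwarz, the coupling error of Step 1, averaged over $z$, is $\lesssim K^{1/2}\|P\|^{1/4}(\operatorname{Tr}P)^{3/4}$.

**Step 3: Choice of $B^+$.** Return to the original coordinates. Let $\vartheta=1+\mathrm{df}(B)/r$ and $\lambda=c\,r^{-1/7}/L$. Add an independent observation to $W_B$ to reach the precision $B^+=B+\lambda H^{-1}$. Then $\|P\|\le1/r$ and $P\preceq\lambda^{-1}(H^{-1}+B)^{-1}$. Since $B\succeq rI$, Lemma E.4 gives
$$\operatorname{Tr}P\lesssim L\vartheta/\lambda,\qquad\operatorname{Tr}[\mathsf M(B)-\mathsf M(B^+)]\lesssim L\lambda\vartheta .$$
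The variable $g$ has law $\mathcal N(0,z^\top\mathsf M(B^+)z)$ and is independent of $W_B$. We now replace $m_{B^+}$ by $m_B$, and rescale $g$ to have variance $z^\top\mathsf M(B)z$. Each change has squared $L^2$ norm at most $z^\top[\mathsf M(B)-\mathsf M(B^+)]z$. Therefore
$$\mathbb E_zw_B(z)\lesssim K^{1/2}r^{-1/4}(L\vartheta/\lambda)^{3/4}+L\lambda\vartheta\lesssim KL^2\vartheta\,r^{-1/7}.\qquad∎$$

### C.2 Proof of Proposition 5.2

Write $\mu=\operatorname{Tr}Q$, $r=N-\tau\ge\zeta N$, $B=B_\tau$ and $\Xi(\tau)=\|\mathbb E\mathsf M(B)-Q\|_1$. We have $B\succeq rI$ and $B\succeq\zeta B_\star$. Lemma E.1 gives
$$\mathsf M(B)\preceq Q/\zeta,\qquad\mathbb E\,\mathrm{df}(B)\le N/\zeta+\mathbb E\pi(\tau)\le2N/\zeta .$$
For a fresh pair $(z,s)$, set
$$a=z^\top\mathsf M(B)z,\qquad a_\star=z^\top Qz,\qquad v=s+a=1+a-a_\star .$$
Then $a\le a_\star/\zeta$, so $\mathbb Ea\le\mu/\zeta$ and $\mathbb Ea^2\le K\mu^2/\zeta^2$.

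**Step 1: The derivative.** Fix $0\preceq\Phi\preceq I$. Given $B$ and $z$, define
$$D=\operatorname{Tr}\Phi\,[\mathsf M(B)-\mathsf M(B+zz^\top/s)],\qquad R=\mathbb E[z^\top C_B\Phi C_Bz\mid B,z].$$
By (P2), the identity $\mathbb E[zz^\top]=I$ and the generator of the Poisson process,
$$\frac d{d\tau}\operatorname{Tr}\Phi\,\mathbb E\mathsf M(B_\tau)=\mathbb E[R-D].$$
Lemma E.1(b) and (P3) give $0\le D\le\min(1,a/s)/r$ and $0\le R\le a/r$. In particular, $|R-R/v|\le|a-a_\star|/r$. It remains to bound $D-R/v$. For a Gaussian prior, this vanishes by the Sherman–Morrison formula.

**Step 2: An approximate Sherman–Morrison formula.** If $v<1/2$, then $|D-R/v|\le1/r\le2|a-a_\star|/r$.

Suppose now that $v\ge1/2$. For $|t|\le r/2$, let a subscript $t$ denote evaluation at $B+t\Phi$. This matrix lies between $B/2$ and $3B/2$, so $a_t\le2a$ and $v_t\ge1/3$. Let $\gamma(t)\ge0$ be the information gap of Lemma E.5 at this precision. By (P1) and (P2),
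$$2\gamma'(t)=D_t-R_t/v_t,\qquad2\gamma''(t)=D_t'-R_t'/v_t-R_t^2/v_t^2 .$$
We bound the three terms of $\gamma''$.

- Lemma E.1(c) gives $-D_t'\le4D_t/r\lesssim a/r^2$, using $\min(1,a_t/s)\le2a_t/v_t$.
- Itô's formula and Lemma E.3 give
$$R_t'=\mathbb E\|\Phi^{1/2}T_t(z)\Phi^{1/2}\|_2^2-2\,\mathbb E\,z^\top C_t\Phi C_t\Phi C_tz\lesssim a/r^2 .$$
- We have $R_t^2/v_t^2\le(2a_t/(rv_t))^2\lesssim a/r^2$, because $a_t\le v_t$.

Thus $-\gamma''\lesssim a/r^2$. Apply Taylor's formula at $t=\pm\ell r$, where $\ell=N^{-1/140}/2$. Since $\gamma(0)\ge0$,
$$r\,|D-R/v|\lesssim\frac{\gamma(\ell r)+\gamma(-\ell r)}\ell+\ell a .$$

Lemma E.5 gives $\gamma(t)\lesssim w_{B+t\Phi}(z)^{1/5}$. It also gives $\gamma(t)\lesssim a^2$: either $a\ge1/4$ and we use $\gamma\lesssim1$, or $s\ge1/4$. Moreover $\mathrm{df}(B+t\Phi)\le\frac32\mathrm{df}(B)$, so Proposition 5.1 gives
$$\mathbb E\,w_{B+t\Phi}(z)\lesssim KL^2\zeta^{-3}N^{-1/7}.$$
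Take expectations in the two bounds on $\gamma$, and then their geometric mean:
$$\mathbb E[\gamma(t);\ v\ge1/2]\lesssim(\mathbb Ew_{B+t\Phi}(z))^{1/10}(\mathbb Ea^2)^{1/2}\lesssim KL\zeta^{-2}N^{-1/70}\mu .$$
Combining these estimates gives
$$r\,\mathbb E|R-D|\le3\,\mathbb E|a-a_\star|+O(KL\zeta^{-2}N^{-1/140})\,\mu .$$

**Step 3: Fluctuations over the samples.** Adding a point $(z',s')$ decreases $\mathsf M(B)$ by a matrix $A\succeq0$. By Lemma E.1(b),
$$r\operatorname{Tr}A\le\min(1,a'/s')\le2a'_\star/\zeta .$$
The last inequality holds because either $a'_\star\ge1/2$ or $s'\ge1/2$. By (P5) and two applications of (7),
$$\mathbb E_z\operatorname{Var}(a\mid z)\le N\,\mathbb E(z^\top Az)^2\le NK\,\mathbb E(\operatorname{Tr}A)^2\le\frac{4K^2\mu^2}{\zeta^4N}.$$
Hence $\mathbb E|a-a_\star|\le\Xi(\tau)+2K\zeta^{-2}N^{-1/2}\mu$.

**Step 4: Conclusion.** For symmetric $A$, we have $\|A\|_1\le2\sup_{0\preceq\Phi\preceq I}|\operatorname{Tr}\Phi A|$. Since $\Xi(0)=0$, Steps 1–3 give
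$$\Xi(\tau)\le\int_0^\tau\frac{6\,(\Xi(y)+\varepsilon_0\mu)}{N-y}\,dy,\qquad\varepsilon_0\lesssim KL\zeta^{-2}N^{-1/140}.$$
Grönwall's inequality yields $\Xi(\tau)\le\varepsilon_0\mu\,(N/(N-\tau))^6\le\varepsilon_0\zeta^{-6}\mu$. ∎

## D Prior results

Let $\mathsf I(B)$ be the mutual information between $\theta$ and $W_B$. Write $\Delta=\theta-m_B$ and $T(u)=\mathbb E[(u^\top\Delta)\Delta\Delta^\top\mid W_B]$. We use freely that linear images of log-concave measures are log-concave and have all moments.

**(P1) I-MMSE** (Guo, Shamai and Verdú, 2005). For $B,\Phi\succeq0$,
$$\tfrac d{dt}\mathsf I(B+t\Phi)=\tfrac12\operatorname{Tr}\Phi\,\mathsf M(B+t\Phi).$$

**(P2) Stochastic localization** (Eldan, 2013; Klartag and Lehec, 2025). Observations of precision $B+t\Phi$ can be realized along a filtration, with a Brownian motion $\beta$, so that
$$dm_t=C_t\Phi^{1/2}d\beta_t,\qquad dC_t=T_t(\Phi^{1/2}d\beta_t)-C_t\Phi C_t\,dt .$$
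In particular, $\frac d{dt}\mathsf M(B+t\Phi)=-\mathbb E\,C_t\Phi C_t$.

**(P3) Brascamp–Lieb inequality** (1976). Under a density $e^{-U}$ with $U$ convex, $\operatorname{Var}\varphi\le\mathbb E[\nabla\varphi^\top(\nabla^2U)^{-1}\nabla\varphi]$. We use two consequences, whose degenerate cases follow by approximation.

- If $\nabla\varphi\nabla\varphi^\top\preceq\psi\,\nabla^2U$ pointwise for a function $\psi\ge0$, then $\operatorname{Var}\varphi\le\mathbb E\psi$.
- For $B\succ0$, $\operatorname{Var}(\varphi(\theta)\mid W_B)\le\mathbb E[\nabla\varphi^\top B^{-1}\nabla\varphi\mid W_B]$. Hence $\|B^{1/2}C_BB^{1/2}\|\le1$ and $C_BBC_B\preceq C_B$ for all $B\succeq0$.

**(P4) Covariance process** (Klartag and Lehec, 2025). If $\nu$ is log-concave with $H=I$, then
$$\mathbb P(\|C_{uI}\|\ge2)\le e^{-c/u}\quad\text{for }0<u\le c/\log^2(3d).$$

**(P5) Poisson Poincaré inequality** (Last and Penrose, 2017). Let $F$ be a square-integrable function of a Poisson process with intensity $\tau\mathbb P$. Then $\operatorname{Var}F$ is at most $\tau$ times the mean squared change of $F$ when one independent point of law $\mathbb P$ is added.

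## E Technical lemmas

**Lemma E.1 (Degrees of freedom).** *Let $B,B',\Phi\succeq0$.*

*(a) The map $\mathsf M$ is decreasing, $\mathsf M(B)\preceq(H^{-1}+B)^{-1}$, and $t\mapsto t\,\mathsf M(tB)$ is increasing.*

*(b) The map $\mathrm{df}$ is increasing. If $\Phi\preceq B$, then*
$$\operatorname{Tr}\Phi\,[\mathsf M(B)-\mathsf M(B+B')]\le\operatorname{Tr}B'\,\mathsf M(B+B')\le\operatorname{rank}B' .$$

*(c) Let $D(t)=\operatorname{Tr}\Phi\,[\mathsf M(B+t\Phi)-\mathsf M(B+t\Phi+B')]$ and $A=\Phi^{1/2}C_{B+t\Phi}\Phi^{1/2}$. There is a random variable $Z\in[0,\operatorname{Tr}A]$ with $\mathbb EZ=D(t)$ and $D'(t)\ge-2\,\mathbb E[\|A\|Z]$.*

*Proof.* (a) Monotonicity follows from (P2). The upper bound is the error of the best linear estimator. The derivative of $t\,\mathsf M(tB)$ is $\mathbb E[C-tCBC]\succeq0$, by (P3).

(b) By (P2) and (P3),
$$\tfrac d{dt}\mathrm{df}(B+tB')=\mathbb E\operatorname{Tr}B'\big(C-C(B+tB')C\big)\ge0 .$$
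Rearranging $\mathrm{df}(B)\le\mathrm{df}(B+B')$ gives the first inequality for $\Phi=B$, hence for all $\Phi\preceq B$. The second follows from (a).

(c) Let $A^+$ be the analogue of $A$ after the additional observation of precision $B'$. Let $\bar A=\mathbb E[A^+\mid W_{B+t\Phi}]$, so that $0\preceq\bar A\preceq A$. Take $Z=\operatorname{Tr}(A-\bar A)$. By (P2) and Jensen's inequality,
$$D'(t)=\mathbb E\operatorname{Tr}\big((A^+)^2-A^2\big)\ge-\mathbb E\operatorname{Tr}(A+\bar A)(A-\bar A)\ge-2\,\mathbb E[\|A\|Z].\qquad∎$$

**Lemma E.2 (One-dimensional conditionals).** *Let $(S,W)$ have a log-concave density, with $S$ real, and let $a=\mathbb E\operatorname{Var}(S\mid W)$. For $s>0$ and an independent standard Gaussian $\xi$,*
$$\mathbb E(S-\mathbb E[S\mid W])^6\lesssim a^3,\qquad h(S+\sqrt s\,\xi\mid W)-h(S\mid W)\lesssim(s/a)^{1/4}.$$

Applying the first bound to each coordinate of $\theta$, and then Minkowski's inequality, gives
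$$\mathbb E(\operatorname{Tr}C_B)^3\lesssim(\operatorname{Tr}\mathsf M(B))^3. \tag{14}$$

*Proof.* We use the classical Berwald–Borell argument for concave functions. Let $e^{-U}$ be the density. Let $Z$ be $U(S,W)$ plus an independent standard exponential variable. The triple $(S,W,Z)$ has the log-concave density $e^{-z}\mathbf 1\{U\le z\}$. Given $(W,Z)$, the variable $S$ is uniform on an interval $J$, whose length $g>0$ is a concave function of $(W,Z)$.

By Prékopa's theorem, $y\mapsto-\log\mathbb P(g>y)$ is convex, and it vanishes at $0$. Let $g_0$ be the first point at which it is at least $1$. Then
$$\mathbb P(g\le yg_0)\le y\quad(y<1),\qquad\mathbb P(g>yg_0)\le e^{-y}\quad(y\ge1).$$
Given $W$, the intervals $J$ are nested, so $S$ lies within distance $g$ of a function of $W$. Hence $\mathbb E(S-\mathbb E[S\mid W])^6\lesssim\mathbb Eg^6\lesssim g_0^6$. Also $a\ge\mathbb Eg^2/12\gtrsim g_0^2$. This proves the first bound, and shows that $g_0^2$ and $a$ are comparable.

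The entropy difference equals $I(\xi;S+\sqrt s\xi\mid W)$. Conditioning also on $Z$ can only increase it, since $\xi$ is independent of $(W,Z)$. Given $(W,Z)$, bound the entropy of $S+\sqrt s\xi$ by its cross-entropy against the density $e^{-\operatorname{dist}(\cdot,J)/\sqrt s}/(g+2\sqrt s)$. The difference is then at most
$$\mathbb E\Big[\log\Big(1+\frac{2\sqrt s}g\Big)+|\xi|\min\Big(1,\frac{\sqrt s|\xi|}g\Big)\Big]\lesssim s^{1/4}\,\mathbb Eg^{-1/2}\lesssim(s/a)^{1/4}.\qquad∎$$

**Lemma E.3 (Fluctuations of the posterior covariance).** *Let $B\succeq rI$ with $r>0$, and let $A$ be symmetric. Then*
$$\operatorname{Var}\operatorname{Tr}AC_B\le4\operatorname{Tr}AB^{-1}A\,\mathsf M(B),\qquad\|T(u)\|_2^2\le4r^{-2}\,u^\top C_Bu\le4r^{-3}|u|^2 .$$

*Proof.* By (P3), $\operatorname{Var}(\Delta^\top A\Delta\mid W_B)\le4r^{-2}\|A\|_2^2$. Since $\operatorname{Tr}A\,T(u)$ is the posterior covariance of $u^\top\Delta$ and $\Delta^\top A\Delta$, Cauchy–Schwarz gives the second claim.

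For the first, change coordinates so that $B=I$. Let $C=C_I$ and $g=\mathbb E[\Delta\,(\Delta^\top A\Delta)\mid W_I]$. Applying (P3) to $\Delta^\top A\Delta+u^\top\Delta$ gives
$$2u^\top g+u^\top Cu\le4\operatorname{Tr}ACA+|u|^2\quad\text{for all }u .$$
Optimizing over the scale of $u$ yields $gg^\top\preceq4\operatorname{Tr}(ACA)\,(I-C)$.

Now view $C$ as a function of the observation. The gradient of $\operatorname{Tr}AC$ is $g$, and the Hessian of the negative log-density of $W_I$ is $I-C$. Applying (P3) to the law of $W_I$ proves the claim. ∎

**Lemma E.4 (A weak additional observation).** *For $B\succeq0$ and $0<\lambda\le c/L$,*
$$\operatorname{Tr}B(H^{-1}+B)^{-1}\lesssim L(1+\mathrm{df}(B)),$$
$$\operatorname{Tr}B\,[\mathsf M(B)-\mathsf M(B+\lambda H^{-1})]\lesssim L\lambda\,(1+\mathrm{df}(B)).$$

*Proof.* Change coordinates so that $H=I$. Let $u_0=c/L$ and $D_B(u)=\operatorname{Tr}[\mathsf M(uI)-\mathsf M(uI+B)]$. Lemma E.1(b) gives $D_B(u_0)\le\mathrm{df}(B)/u_0$.

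For $0<u\le u_0$, Lemma E.1(c) and $\|C_{uI}\|\le1/u$ give
$$D_B'(u)\ge-4D_B(u)-2d\,u^{-2}\,\mathbb P(\|C_{uI}\|\ge2)\ge-4D_B(u)-1 .$$
The last step uses (P4) with $c$ small. For a Gaussian prior the probability is zero, which is why $L=1$ suffices in that case. Integrating backwards from $u_0$,
$$D_B(u)\lesssim L(1+\mathrm{df}(B))\quad\text{for }0\le u\le u_0 .$$
The first claim follows, since $D_B(0)\ge\operatorname{Tr}B(I+B)^{-1}$ by Lemma E.1(a).

For the second, let $\tilde D(t)=\operatorname{Tr}B\,[\mathsf M(tB)-\mathsf M(tB+\lambda I)]$. By (P1) and $\mathrm{df}(2B)\le2\,\mathrm{df}(B)$,
$$\int_0^2\tilde D(t)\,dt=2\,[\mathsf I(2B)+\mathsf I(\lambda I)-\mathsf I(2B+\lambda I)]=\int_0^\lambda D_{2B}(u)\,du\lesssim L\lambda\,(1+\mathrm{df}(B)).$$
Lemma E.1(c) and (P3) give $\tilde D'\ge-2\tilde D/t$, so $t^2\tilde D(t)$ is increasing. Hence $\tilde D(1)\le2\int_1^2\tilde D(t)\,dt$. ∎

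**Lemma E.5 (Information in one sample).** *Fix $B\succeq0$, $z\in\mathbb R^d$ and $s>0$. With $a=z^\top\mathsf M(B)z$, define*
$$\gamma=\tfrac12\log(1+a/s)-\big[\mathsf I(B+zz^\top/s)-\mathsf I(B)\big].$$
*Then*
$$0\le\gamma\lesssim\min\Big\{1,\ \Big(\frac{w_B(z)}{s+a}\Big)^{1/5},\ \frac{a^2}{s^2}\Big\}.$$

*Proof.* Write $\gamma_s$ for $\gamma$, and let $w=w_B(z)$, $v=s+a$ and $S=z^\top\theta+\sqrt s\,\xi$. Then
$$\gamma_s=\tfrac12\log(2\pi ev)-h(S\mid W_B).$$
This is the mean Kullback–Leibler divergence from the centered conditional law of $S$ to $\mathcal N(0,v)$, so it is nonnegative. Joint convexity of the divergence, applied along an optimal coupling, gives $\gamma_s\le w/(2s)$.

By Lemma E.2, for every $s'>0$,
$$\gamma_s\le\gamma_{s+s'}+O\big((s'/v)^{1/4}\big)\lesssim w/s'+(s'/v)^{1/4}.$$
Optimizing over $s'$ gives $\gamma\lesssim(w/v)^{1/5}$. Since $w\le2a$, it also gives $\gamma\lesssim1$.

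Finally, let $a(t)=z^\top\mathsf M(B+tzz^\top)z$. By (P2), Jensen's inequality and Lemma E.2,
$$-a'(t)=\mathbb E(z^\top C_{B+tzz^\top}z)^2\le\mathbb E\big(z^\top(\theta-m_B)\big)^4\lesssim a^2 .$$
By (P1), the information gain is $\frac12\int_0^{1/s}a(t)\,dt\ge a/(2s)-O(a^2/s^2)$. Together with $\log(1+a/s)\le a/s$, this proves the last bound. ∎
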